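# A logarithmic-mean proof of the asymptotic linearity of the Gaussian RBF reproducing kernel Hilbert space

Claude

*Autonomous unpublished manuscript*

## Abstract

Alvarez recently proved that the Gaussian RBF feature representation of a finite data set, suitably dilated, approaches the Euclidean representation as the bandwidth $\sigma$ grows. The relative error is asymptotically at most $\eta(\rho/\sigma)^2$, where $\rho$ and $\eta$ are the ratios of the diameter to the median and to the least nonzero pairwise distance. We give a proof of a few lines, based on one identity: the squared ratio of the two distances is the logarithmic mean of $1$ and the kernel value. The proof uses no matrices, centering or second-order expansion. It holds at every bandwidth and replaces $\eta$ by $1/8$, which is optimal for every data set. The accompanying results on angles and kernel PCA follow with explicit constants, and repeated eigenvalues are allowed.

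## 1 Introduction

A positive semi-definite kernel $k$ on $\mathbb R^d$ is the inner product of feature vectors $\Phi(x)$ in a reproducing kernel Hilbert space (RKHS) [3]. It therefore equips a data set with a second distance, $\|\Phi(x)-\Phi(y)\|$, alongside the Euclidean one. A method such as kernel principal component analysis (kernel PCA) [14] can depart from its linear version only to the extent that these distances fail to be proportional.

For the Gaussian radial basis function (RBF) kernel, the main theorem of Alvarez [1] says that they become proportional at large bandwidths, at a rate governed by the eccentricity $\rho$ of the data. The proof there starts with two lemmas on double-centered Gram matrices. It expands the centered Gaussian matrix to second order, converts matrix entries back to squared distances, and then passes to unsquared distances. The last step introduces a factor $\eta$, which is large whenever two examples nearly coincide. Whether this factor can be lowered is left open in [1].

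#### Contribution of the present paper

We compute the ratio of the two distances exactly, one pair of points at a time. Its square is an average of numbers between $k(x,y)$ and $1$, and the theorem of [1] follows at once, with $1/8$ in place of $\eta$ (Theorem 2). The same identity gives the exact error and shows that $1/8$ cannot be improved (Corollary 1).

We then recover the other two conclusions of [1], on angles (Corollary 2) and kernel PCA (Theorem 3). These are applications, and the proof of the main theorem does not depend on them. No result of [1] is used in any of our proofs.

#### Related work

The closest earlier estimates are those of Phillips, Wang and Zheng [13, proof of Lemma 5.3] and Chen and Phillips [9, Section 2]. They bound the squared Gaussian distance by a second-order Taylor expansion. Neither paper states the theorem of [1], but one more step derives it from their bounds. This is the shortest earlier route that we know, and we compare it with ours in Section 3.1. The revised version of [9] also uses the mean value theorem to bound $(1-e^{-v})/v$ below by a constant for $v\le 1/2$, a step close in spirit to ours.

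The qualitative limit is older than [1]. Bavaud [5] notes it for Schoenberg transformations, and Ohsaka and Togashi [12] prove it for average distances. Bavaud [4] also studies transformed angles through the law of cosines. Williams [15] interprets kernel PCA with an isotropic kernel as multidimensional scaling, which is our viewpoint in Section 3.2. Candañedo [7] obtains linear PCA by linearizing the Gaussian kernel.

The logarithmic mean, its integral form, and its lower bound by the geometric mean are classical [8], [11]. Our contribution is their use for this theorem, which we have not seen elsewhere.

## 2 Background

### 2.1 Kernel PCA

Let $X$ consist of examples $x_1,\dots,x_N\in\mathbb R^d$. Given a kernel with Gram matrix $K=(k(x_i,x_j))_{i,j}$, put
$$\overline K=HKH,\qquad H=I-\tfrac1N\mathbf 1\mathbf 1^T .$$
Kernel PCA [14] computes the eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$ of $\overline K$ and corresponding orthonormal eigenvectors $v_i$. The $i$-th principal components of the $N$ centered feature vectors are the entries of $\sqrt{\lambda_i}\,v_i$. Linear PCA uses the kernel $x\cdot y$, whose feature distance is $|x-y|$.

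### 2.2 The Gaussian kernel and metric dissonance

Let $D$ be the diameter of $X$, and let $d_X>0$ be its median pairwise distance. The *eccentricity* of $X$ is $\rho=D/d_X$ [2]. For a bandwidth $\sigma>0$, set $\sigma_X=d_X\sigma$, so that $D/\sigma_X=\rho/\sigma$. From now on, $k$ is the Gaussian kernel and $d_G$ is its feature distance:
$$
k(x,y)=e^{-|x-y|^2/(2\sigma_X^2)},\qquad
d_G(x,y)^2=\|\Phi(x)-\Phi(y)\|^2=2-2k(x,y). \tag{1}
$$

**Definition 1** (following [1]). The *relative metric dissonance* between the dilated Gaussian representation $\sigma_X\Phi(X)$ and the linear representation $X$ is
$$
\operatorname{dis}(X,\sigma)=\frac1D\max_{x,y\in X}\bigl|\,\sigma_X d_G(x,y)-|x-y|\,\bigr| .
$$
The representations are *relatively $\epsilon$-near-isometric* if $\operatorname{dis}(X,\sigma)\le\epsilon$.

The statement to be reproved is the following.

**Theorem 1** (Theorem 2 of [1]). *Let $X$ be finite, and let $\eta$ be the ratio of $D$ to the least nonzero distance in $X$. Then $\operatorname{dis}(X,\sigma)\le\eta(\rho/\sigma)^2$ for all sufficiently large $\sigma$. Hence the Gaussian and linear representations become geometrically similar as $\sigma\to\infty$.*

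## 3 Results

Section 3.1 proves a sharp form of Theorem 1 and treats angles. Section 3.2 carries the estimate over to kernel PCA.

### 3.1 Asymptotic linearity of the Gaussian kernel RKHS

**Theorem 2.** *For every $\sigma>0$ and all $x,y\in X$,*
$$
0\le |x-y|-\sigma_X d_G(x,y)\le\frac18\Bigl(\frac\rho\sigma\Bigr)^2|x-y| . \tag{2}
$$
*In particular, $\operatorname{dis}(X,\sigma)\le\frac18(\rho/\sigma)^2$.*

**Notes**

1. Theorem 2 contains Theorem 1, because $\eta\ge1$.
2. Eq. 2 measures the error for each pair against that pair's own distance. It therefore controls close neighbors as accurately as distant ones.

*Proof of Theorem 2.* We may assume that $r=|x-y|>0$. Write $\kappa=k(x,y)\in(0,1)$ and $q=\sigma_Xd_G(x,y)/r$. By Eq. 1, $d_G^2=2(1-\kappa)$ and $r^2=-2\sigma_X^2\ln\kappa$, so
$$
q^2=\frac{\kappa-1}{\ln\kappa}=\int_0^1\kappa^t\,dt . \tag{3}
$$
Since $\kappa^t\le1$ and $\frac12(\kappa^t+\kappa^{1-t})\ge\sqrt\kappa$, the integral lies between $\sqrt\kappa$ and $1$. Hence
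$$
1\ \ge\ q\ \ge\ \kappa^{1/4}=e^{-r^2/(8\sigma_X^2)}\ \ge\ 1-\frac{r^2}{8\sigma_X^2}.
$$
As $r/\sigma_X\le\rho/\sigma$, multiplication by $r$ gives Eq. 2. $\Box$

#### Comparison with the Taylor argument

With $\tau=r/\sigma_X$, the bounds of [9], [13] read $\tau^2-\tau^4/4\le d_G^2\le\tau^2$. Dividing $\tau^2-d_G^2$ by $\tau+d_G\ge\tau$ gives $0\le\tau-d_G\le\tau^3/4$. This proves Eq. 2 with the constant $1/4$, and is already much shorter than the proof in [1].

Our further saving is necessarily modest. Eq. 3 removes both steps of that argument: the second-order remainder estimate and the conversion from a difference of squares. The only estimates left are $a+b\ge2\sqrt{ab}$ and $e^{-v}\ge1-v$. Even the first of these is unnecessary for Theorem 1, since the trivial bound $\kappa^t\ge\kappa$ in Eq. 3 gives the constant $1/4$.

The proof above also yields more. The two Taylor bounds alone cannot give a constant below $1/4$ at all bandwidths, because they allow $d_G=0$ at $\tau=2$.

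#### Optimality of the constant

**Corollary 1.** *With $u=\rho^2/(2\sigma^2)$,*
$$
\operatorname{dis}(X,\sigma)=1-\sqrt{\frac{1-e^{-u}}{u}} . \tag{4}
$$
*Consequently, $(\sigma/\rho)^2\operatorname{dis}(X,\sigma)\to1/8$ as $\sigma\to\infty$, for every $X$.*

*Proof.* The integrand in Eq. 3 decreases as $r$ grows. Thus the error $r(1-q)$ is largest at $r=D$, where $\kappa=e^{-u}$. This gives Eq. 4, whose right side is $u/4+O(u^2)$ as $u\to0$. $\Box$

#### Preservation of angles

The next statement is Corollary 2 of [1], with a constant that does not depend on the shape of the triangle.

**Corollary 2.** *Let $x,y,z\in X$ with $x,z\ne y$. Let $\theta$ be the angle of this triple at $y$, and let $\phi$ be the angle of its image at $\Phi(y)$. Then*
$$
|\cos\theta-\cos\phi|\le\tfrac54(\rho/\sigma)^2,\qquad |\theta-\phi|\le\tfrac52\,\rho/\sigma .
$$

*Proof.* Put $\epsilon=(\rho/\sigma)^2$, $a=|x-y|$, $b=|z-y|$ and $c=|x-z|$. We may assume $a\le b$. Let $q_a,q_b$ be the ratios $q$ for the two sides at $y$.

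Under $\sigma_X\Phi$, a squared distance $w$ decreases by
$$g(w)=w-2\sigma_X^2\bigl(1-e^{-w/(2\sigma_X^2)}\bigr).$$
We have $g(0)=0$ and $0\le g'\le\epsilon/2$ on $[0,D^2]$. Subtracting the laws of cosines for the two triangles gives
$$
2ab\,|\cos\theta-q_aq_b\cos\phi|=|g(a^2)+g(b^2)-g(c^2)|
\le\frac\epsilon2\bigl(a^2+|b^2-c^2|\bigr)\le2ab\,\epsilon .
$$
The last step uses $|b-c|\le a\le b$ and $b+c\le3b$. By Theorem 2,
$$0\le1-q_aq_b\le(1-q_a)+(1-q_b)\le\epsilon/4,$$
and the first bound follows.

Now let $h=|\theta-\phi|/2\le\pi/2$. Since $(\theta+\phi)/2\in[h,\pi-h]$,
$$
|\cos\theta-\cos\phi|=2\sin\frac{\theta+\phi}2\,\sin h\ \ge\ 2\sin^2h\ \ge\ \frac{2}{\pi^2}|\theta-\phi|^2 .
$$
The second bound follows because $\pi\sqrt{5/8}<5/2$. $\Box$

### 3.2 Asymptotic linearity of Gaussian kernel PCA

Theorem 3 of [1] is proved by analytic perturbation theory, under the hypothesis that the centered linear Gram matrix has no repeated eigenvalues. That matrix has rank at most $d$, so the hypothesis requires $N\le d+1$. We do not need it.

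The one external result we use is Weyl's inequality [6, Corollary III.2.6]: for real symmetric matrices $A,B$ of the same size, the $i$-th largest eigenvalues differ by at most the operator norm of $A-B$. They therefore differ by at most the Frobenius norm $\|A-B\|_F$.

**Theorem 3.** *Let $\lambda_i$ and $\mu_i$ be the eigenvalues, in decreasing order, of the centered Gaussian and linear Gram matrices $\overline K_G$ and $\overline K_{\rm lin}$. Put $\delta=\frac18ND^2(\rho/\sigma)^2$.*

*(a) For every $i$, we have $|\sigma_X^2\lambda_i-\mu_i|\le\delta$ and $0\le\lambda_i\le\frac N2(\rho/\sigma)^2$.*

*(b) Let $\mu$ be an eigenvalue of $\overline K_{\rm lin}$ of any multiplicity. Let $P$ be its eigenprojection, and let $\gamma$ be its distance from the rest of the spectrum. If $\delta<\gamma/2$, then the spectral projection $Q$ of $\overline K_G$ for the eigenvalues $\{\lambda_i:\mu_i=\mu\}$ satisfies*
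$$\|Q-P\|_F\le2\sqrt2\,\delta/\gamma .$$

*(c) If $\mu_i$ is simple or zero, then $\sigma_X$ times the vector of $i$-th Gaussian principal components converges to the linear one as $\sigma\to\infty$, for a suitable choice of signs.*

*Proof of Theorem 3.* For any Gram matrix $K$, let $\Delta_{ij}=K_{ii}+K_{jj}-2K_{ij}$ be the squared feature distances. Since $H\mathbf 1=0$, we have the identity of classical scaling, $\overline K=-\frac12H\Delta H$.

Put $A=\sigma_X^2\overline K_G$ and $B=\overline K_{\rm lin}$. By Theorem 2, the corresponding squared distances differ by
$$r^2(1-q)(1+q)\le\tfrac14D^2(\rho/\sigma)^2 .$$
There are $N^2$ entries, and $H$ is an orthogonal projection, so
$$
\|A-B\|_F\le\delta . \tag{5}
$$

(a) The first bound follows from Eq. 5 and Weyl's inequality. For the second, Theorem 2 gives $d_G\le\rho/\sigma$ on $X$, so
$$
0\le\lambda_i\le\operatorname{tr}\overline K_G=\frac1{2N}\sum_{j,l}d_G(x_j,x_l)^2\le\frac N2\Bigl(\frac\rho\sigma\Bigr)^2 .
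$$

(b) We follow the argument of Davis and Kahan [10]. By (a), the eigenvalues $\sigma_X^2\lambda_i$ with $\mu_i=\mu$ are less than $\gamma/2$ from $\mu$, and all the others are more than $\gamma/2$ from $\mu$. Thus $P$ and $Q$ have the same rank, and $|(A-\mu I)v|\ge\frac\gamma2|v|$ for every $v$ in the range of $I-Q$. Since $AQ=QA$ and $BP=\mu P$,
$$
\frac\gamma2\|(I-Q)P\|_F\le\|(A-\mu I)(I-Q)P\|_F=\|(I-Q)(A-B)P\|_F\le\delta .
$$
Equality of the ranks gives
$$\|Q-P\|_F^2=2\operatorname{tr}P-2\operatorname{tr}(PQ)=2\|(I-Q)P\|_F^2,$$
which proves (b).

(c) Let $v_i$ and $w_i$ be the $i$-th unit eigenvectors of $A$ and $B$, with signs chosen so that $v_i\cdot w_i\ge0$. We must show that $\sqrt{\sigma_X^2\lambda_i}\,v_i\to\sqrt{\mu_i}\,w_i$. The scalar factors converge by (a), which settles the case $\mu_i=0$. If $\mu_i$ is simple, then (b) gives
$$
|v_i-w_i|^2\le2-2(v_i\cdot w_i)^2=\|Q-P\|_F^2\to0 . \qquad\Box
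$$

## 4 Experimental Evaluation

We ran no new experiments, but Corollary 1 can be compared with the published ones. By Eq. 4, the relative dissonance depends on the data only through $\rho/\sigma$. In exact arithmetic, the metric convergence curves of [1], plotted against $\log_2\sigma$, are therefore horizontal translates of a single curve. The onset of convergence should occur at about the same value of $\rho/\sigma$ for every data set.

Table 2 of [1] agrees with this. For each of its 30 data sets, the listed onset bandwidth for metric dissonance is the least power of two $\sigma$ with $\rho/\sigma\le1.4$, where the entry $256^+$ is read as "at least 256". The threshold $1.4$ is fitted to that table. The existence of a common threshold is what Eq. 4 explains.

## 5 Conclusions

The dilated Gaussian feature map multiplies each squared distance by the logarithmic mean of $1$ and the kernel value. That mean tends to $1$ as the bandwidth grows, which proves the main theorem of [1]. The relative dissonance is at most $\frac18(\rho/\sigma)^2$ at every bandwidth, and no smaller constant works for any data set. This answers the question about $\eta$ raised in [1]. Theorem 3 covers the case of repeated eigenvalues, which was also left open there.

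## 6 Future Work

We do not claim that the constants in Corollary 2 and Theorem 3 are optimal. The bound in Theorem 3(b) involves the spectral gap as well as the eccentricity. It would be useful to test whether small gaps account for the late convergence of lower-ranked eigenprojections observed in [1].
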